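# Decision-OI Auditing for Human-AI Collaboration with a Bernoulli Race

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one outcome model is reused under many objectives to decide whether and how to consult a human, it must correctly forecast the loss of its own decisions. This requirement is called decision outcome indistinguishability (Decision-OI). The main theorem of Gao et al. [2026] shows that, for softmax decisions at fixed accuracy, temperature and cost, it can be audited in time polynomial in the number $k$ of action-outcome pairs. Their proof composes polynomial approximations, bounds the norm of the result in a reproducing kernel Hilbert space (RKHS), and invokes a kernel auditor. We give a short proof that needs none of these steps. A known rejection sampler, the exponential Bernoulli race, simulates every softmax policy from one short random transcript whose distribution does not depend on the loss. Auditing then amounts to estimating one table of averages, and the only outside result needed is Hoeffding's inequality. The proof also lowers the exponent of $k$ from $O(\log^2(1/\varepsilon))$ to $O(\log(1/\varepsilon))$, and gives a witness whose correlation is linear in the accuracy $\varepsilon$.

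## 1 Introduction

A system that works with a human expert must choose when to ask for help, what advice to display, and how to combine the answers. Gao et al. [2026] make these choices with a single learned model of outcomes. Once a loss and a query cost are supplied, a softmax of the predicted losses selects the action. Following the loss-OI approach to omniprediction [Gopalan et al., 2023; Kim and Perdomo, 2023], they derive near-optimality from two indistinguishability conditions. One of them, Decision-OI, asks that the predicted and true expected losses of each softmax policy agree.

The computational difficulty is that ***Decision-OI quantifies over a whole cube of losses***, and a grid on that cube is exponentially large in the number of outcomes. The result that Gao et al. call their main theorem (Theorem C.11) avoids this search. Its proof approximates the exponential and the reciprocal by polynomials and controls their composition (Lemma C.7). It then bounds coefficient sums and RKHS norms (Lemmas C.8 and C.10), applies the kernel auditing theorem of Gopalan et al. [2024], and validates the output on a second sample. We know of no other earlier proof.

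**Our contributions.** We prove that theorem in full by representing the softmax exactly as a sampling procedure.

(a). **One transcript for all losses.** The exponential Bernoulli race of Dughmi et al. [2017] samples from a softmax by rejection. We observe that its proposals do not depend on the loss, and that certain proposals are accepted under every loss. The transcript up to the first such proposal therefore serves all losses at once. We include the short analysis of the race.

(b). **An auditor that only averages.** The auditor estimates the mean residual attached to each short transcript. If the table of estimates is small, Decision-OI holds. Otherwise its signs define a witness.

(c). **Stronger guarantees from the same argument.** Besides improving the exponent and the witness, the proof covers all bounded action-dependent losses. The number of boosting updates falls from quasi-polynomial to quadratic in $1/\varepsilon$.

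## 2 Setup

We recall the auditing problem from Appendix C of Gao et al. [2026]. Logarithms are natural. Running time counts real arithmetic operations, comparisons and evaluations of the predictor.

**Actions, outcomes and losses.** Let $\mathcal A$ and $\mathcal O$ be disjoint finite sets of actions and outcomes, with $m=|\mathcal A|$ and $k=m|\mathcal O|$. A context $z$ is drawn from a fixed distribution. Action $a$ produces an outcome with true law $p^*(\cdot\mid z,a)$ and predicted law $p(\cdot\mid z,a)$.

Fix a query cost $c\ge0$, and put $B=1+c$ and $\Omega=[0,1]^{\mathcal O}\times\{c\}$. A pair $\omega=(\tilde l,c)\in\Omega$ has total loss
$$\ell^\omega(a,o)=\tilde l(o)+c\,\mathbf 1\{a\text{ queries the human}\}.$$
We will use only that this lies in $[0,B]$. Accordingly, a *loss* will mean any function $\ell:\mathcal A\times\mathcal O\to[0,B]$.

**Logged data.** An observation consists of a context $z$, a uniformly random action, and the resulting outcome. Let $\mathbf y\in\{0,1\}^k$ be the one-hot encoding of the action-outcome pair. Let $\mathbf v=\mathbf v(z)$ be the point of the simplex $\Delta_k$ with $\mathbf v_{a,o}=p(o\mid z,a)/m$. The law of $(\mathbf v,\mathbf y)$ is denoted $\mathcal D^{\rm cal}$, and
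$$\mathbb E[\mathbf y_{a,o}-\mathbf v_{a,o}\mid z]=\frac{p^*(o\mid z,a)-p(o\mid z,a)}{m}.\tag{1}$$
Call $\mathbf v\in\Delta_k$ *balanced* if $\sum_o\mathbf v_{a,o}=1/m$ for every $a$. Every $\mathbf v(z)$ is balanced.

**Decision-OI.** Fix an inverse temperature $\tau>0$. For a loss $\ell$ and a balanced $\mathbf v$, the predicted action losses and the softmax policy are
$$s_a=m\sum_o\mathbf v_{a,o}\,\ell(a,o),\qquad \pi^\ell(a\mid\mathbf v)=\frac{e^{-\tau s_a}}{\sum_b e^{-\tau s_b}}.$$
The Decision-OI gap is
$$G(\ell)=\mathbb E_z\sum_a\pi^\ell(a\mid\mathbf v(z))\sum_o\ell(a,o)\big(p^*(o\mid z,a)-p(o\mid z,a)\big).$$

**Definition 2.1 (Auditor with witness).** An $(\Omega,\varepsilon,\beta)$-auditor with witness receives a fixed predictor $p$ and independent samples from $\mathcal D^{\rm cal}$. Its output is $\perp$ or a function $w:\Delta_k\to[-1,1]^k$. Outside a failure event of probability at most $\delta$:

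1. the output $\perp$ implies $|G(\ell^\omega)|\le\varepsilon$ for all $\omega\in\Omega$;
2. an output $w$ satisfies $\mathbb E\langle\mathbf y-\mathbf v,w(\mathbf v)\rangle\ge\beta/2$.

**Our goal.** We will prove the following statement.

**Theorem 2.2 (Gao et al., 2026, Theorem C.11).** *There is a constant $C(B,\tau)>0$, depending only on $B$ and $\tau$, with the following property. Given $\varepsilon\in(0,1/e)$ and $\delta\in(0,1/3)$, put*
$$D=\lceil C(B,\tau)\log^2(4/\varepsilon)\rceil,\qquad r=\sqrt{D+1}\,\big(mB\sqrt{ek}\big)^D.$$
*Then some $\big(\Omega,\varepsilon,\frac{\varepsilon}{6mBr\sqrt{D+1}}\big)$-auditor with witness fails with probability at most $\delta$, uses*
$$n=O\!\left(\frac{km^2B^2r^2(D+1)\log(1/\delta)}{\varepsilon^2}\right)$$
*samples, and runs in time $\operatorname{poly}(n,k,D)$.*

## 3 Methodology

We replace the prediction $\mathbf v$ by a short random word generated from it, and test calibration against that word.

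### 3.1 Rounds and Transcript Space

Put $\lambda=\tau B$ and fix a balanced $\mathbf v$.

**Definition 3.1 (Transcript).** A *round* is a random word $a\,o_1\cdots o_N$. The action $a$ is uniform, and $N\sim\mathrm{Poisson}(\lambda)$ is independent of $a$. Given these, the $o_i$ are independent draws from the predicted law $(m\mathbf v_{a,o})_{o\in\mathcal O}$. A round is *empty* if $N=0$. The *transcript* $\xi$ is the concatenation of independent rounds, up to and including the first empty one. We write $Q_{\mathbf v}$ for its law.

A round is empty with probability $e^{-\lambda}$, so the transcript is almost surely a finite word over $\mathcal A\cup\mathcal O$. Its action letters mark where the rounds begin. If its rounds are $a_j\,o_{j,1}\cdots o_{j,N_j}$, then
$$Q_{\mathbf v}(\xi)=\prod_j\left(\frac{e^{-\lambda}\lambda^{N_j}}{m\,N_j!}\prod_{i=1}^{N_j}m\mathbf v_{a_j,o_{j,i}}\right).\tag{2}$$

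### 3.2 Our Algorithm

Set
$$T=\big\lceil e^\lambda\log(8B/\varepsilon)\big\rceil,\qquad L=\lceil2\lambda+3\rceil\,T,\qquad K=(2k)^{L+1},\qquad\theta=\frac{\varepsilon}{4mB}.$$
Let $\Xi$ be the set of words with at most $L$ letters that consist of zero or more nonempty rounds followed by an empty one.

**The residual table.** For $\xi\in\Xi$, $a\in\mathcal A$ and $o\in\mathcal O$, define
$$M(\xi,a,o)=\mathbb E_{(\mathbf v,\mathbf y)\sim\mathcal D^{\rm cal}}\big[Q_{\mathbf v}(\xi)\,(\mathbf y_{a,o}-\mathbf v_{a,o})\big].\tag{3}$$
The alphabet has $m+|\mathcal O|\le2k$ letters. Hence $|\Xi|\le2(2k)^L$, and $M$ has at most $K$ entries. We write $\|M\|_1$ for the sum of their absolute values.

**Intuitive walkthrough.** Three facts link this table to the auditing problem.

1. An agent who sees only the transcript can play any softmax policy exactly.
2. The transcript rarely leaves $\Xi$, so a small table leaves such an agent with a small gap.
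3. The weights $Q_{\mathbf v}(\xi)$ are probabilities, so any sum of them with signs lies in $[-1,1]$ and can serve as a witness.

> **Algorithm 1: Transcript Auditor**
>
> 1. Draw $n=\lceil2K^2\theta^{-2}\log(2K/\delta)\rceil$ samples. Form $\widehat M$ by replacing the expectation in (3) with the sample mean.
> 2. If $\|\widehat M\|_1\le2\theta$, return $\perp$.
> 3. Otherwise return the function
> $$w_{a,o}(\mathbf v)=\sum_{\xi\in\Xi}Q_{\mathbf v}(\xi)\operatorname{sign}\widehat M(\xi,a,o),$$
> with $w(\mathbf v)=0$ when $\mathbf v$ is not balanced.

## 4 Theoretical Guarantees

There are two statements, both proved in Appendix B. The first says that one table controls the gaps of all losses.

**Theorem 4.1 (A Small Table Implies Decision-OI).** *Every loss $\ell:\mathcal A\times\mathcal O\to[0,B]$ satisfies*
$$|G(\ell)|\le mB\,\|M\|_1+\varepsilon/4.$$

The second says that estimating this table gives the required auditor.

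**Theorem 4.2 (Efficiency of the Auditor).** *Let $\varepsilon\in(0,1/e)$, $\delta\in(0,1/3)$, and*
$$C(B,\tau)=12\lceil2\tau B+3\rceil\,e^{\tau B}\big(1+\log(2B)\big).$$
*Algorithm 1 is an $\big(\Omega,\varepsilon,\frac{\varepsilon}{2mB}\big)$-auditor with witness that fails with probability at most $\delta$. Outside the failure event, the output $\perp$ certifies $|G(\ell)|\le\varepsilon$ for every loss $\ell$. The algorithm uses*
$$n=O\!\left(\frac{m^2B^2\,(2k)^{C(B,\tau)\log(4/\varepsilon)}\log(1/\delta)}{\varepsilon^2}\right)$$
*samples and $O(nKL)$ time, and its witness can be evaluated in $O(KL)$ time. In particular, Theorem 2.2 holds with this constant.*

The Poisson count and the repeated rounds play the roles of the exponential and geometric series in the original proof. Here every term is a probability, so no coefficient or norm estimates are needed. The only approximation error is the probability of a long transcript.

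## 5 Extension

The results of this section are not needed for Theorem 2.2. Details are in Appendix C.

**Varying costs and several experts.** Theorem 4.2 covers every loss with values in $[0,B]$. One audit therefore handles all constant query costs in $[0,c]$, including costs that differ between experts.

**Nonuniform logging.** Suppose actions are logged with known probabilities $\pi_{\log}(a\mid z)\ge\gamma>0$. Importance weighting gives the same guarantees with $(m\gamma)^{-2}$ times as many samples.

**Fewer boosting updates.** With our witness, the multiplicative-weights procedure of Gao et al. reaches Decision-OI within $32m^2B^2\varepsilon^{-2}\log|\mathcal O|$ updates, with probability at least $1-\delta$. Their bound has an additional factor of order $r^2(D+1)$.

## 6 Conclusion

Softmax Decision-OI can be audited efficiently because every softmax policy can be played from the same short transcript. This gives an elementary proof of the main theorem of Gao et al., with better parameters. As in their proof, $C(B,\tau)$ is exponential in $\tau B$, so the guarantee is polynomial at fixed temperature, cost and accuracy. We do not revisit their separate statistical results on Hypothesis-OI or their sample lower bound, and our proof does not use them.

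## A Additional Related Work

**Bernoulli Factories.** The study of exact simulation from coins of unknown bias includes the work of Keane and O'Brien [1994]. The sampler in Lemma B.1 is the Basic Exponential Bernoulli Race of Dughmi et al. [2017, Algorithm 2 and Theorem 3.2], and the calculation of its output law is theirs. What we add is the stopping rule that ignores the loss, and the use of the transcript probabilities as calibration tests.

**Weighted Calibration.** Gopalan et al. [2022] introduced weighted and low-degree calibration and audited polynomial weights by enumerating monomials. By (2), our table is a rescaled collection of such tests. Taking signs of residuals is the familiar $\ell_1$–$\ell_\infty$ duality behind binned calibration error. Gopalan et al. [2024], building on Shalev-Shwartz et al. [2011], developed kernel auditors with witnesses. They obtained time $k^{O(\log(1/\varepsilon))}$ for weights that are sigmoids of a single linear form.

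**Outcome Indistinguishability and Decision Calibration.** Outcome indistinguishability is due to Dwork et al. [2021], and decision calibration to Zhao et al. [2021]. For exact best responses, auditing decision calibration is as hard as agnostically learning halfspaces [Gopalan et al., 2024]. For softmax responses, Tang et al. [2025] give dimension-free sample bounds, with polynomial running time given an auditing oracle.

## B Theoretical Results and Proofs

We use one outside result [Hoeffding, 1963]. The mean of $n$ i.i.d. variables in $[-1,1]$ differs from its expectation by more than $t$ with probability at most $2e^{-nt^2/2}$.

### B.1 Simulating Softmax from a Transcript

**Lemma B.1.**

*(a) For each loss $\ell$ there are distributions $f^\ell(\cdot\mid\xi)$ on $\mathcal A$, not depending on $\mathbf v$, such that every balanced $\mathbf v$ satisfies*
$$\pi^\ell(a\mid\mathbf v)=\sum_\xi Q_{\mathbf v}(\xi)\,f^\ell(a\mid\xi).$$

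*(b) For every balanced $\mathbf v$, we have $\sum_{\xi\notin\Xi}Q_{\mathbf v}(\xi)\le\varepsilon/(4B)$.*

*Proof.* View the transcript as the initial segment of an infinite sequence of independent rounds.

**Step 1: The race.** Using independent coins, accept each round $a\,o_1\cdots o_N$ with probability $\prod_{i=1}^N(1-\ell(a,o_i)/B)$. Given $a$ and $N$, the factors are independent with mean $1-s_a/B$. So the probability that a round has action $a$ and is accepted is
$$\frac1m\sum_{N\ge0}\frac{e^{-\lambda}\lambda^N}{N!}\Big(1-\frac{s_a}B\Big)^N=\frac1m\,e^{-\tau s_a}.$$
The rounds are i.i.d., so the action of the first accepted round has law proportional to these numbers. That law is $\pi^\ell(\cdot\mid\mathbf v)$.

An empty round is always accepted, so the first accepted round lies in the transcript. Let $f^\ell(\cdot\mid\xi)$ be the law of its action when the coins are tossed for the fixed word $\xi$. The coin biases depend only on $\xi$ and $\ell$, which proves (a).

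**Step 2: The length.** The first $T$ rounds contain $T+S$ letters, where $S\sim\mathrm{Poisson}(\lambda T)$. If the transcript has more than $L$ letters, then either none of these rounds is empty, or $S>(2\lambda+2)T$. Since $\mathbb E\,2^S=e^{\lambda T}$, Markov's inequality bounds the total probability by
$$(1-e^{-\lambda})^T+e^{\lambda T}4^{-(\lambda+1)T}\le e^{-Te^{-\lambda}}+e^{-T}\le 2e^{-Te^{-\lambda}}\le\frac{\varepsilon}{4B}.\qquad\square$$

### B.2 A Small Table Implies Decision-OI

*Proof of Theorem 4.1.* Put $d_a(z)=\sum_o\ell(a,o)\big(p^*(o\mid z,a)-p(o\mid z,a)\big)$, so that $|d_a(z)|\le B$. By Lemma B.1(a),
$$G(\ell)=\mathbb E_z\sum_\xi Q_{\mathbf v(z)}(\xi)\sum_af^\ell(a\mid\xi)\,d_a(z).$$
The inner sum lies in $[-B,B]$. By Lemma B.1(b), the terms with $\xi\notin\Xi$ therefore contribute at most $\varepsilon/4$ in absolute value. By (1) and (3), the remaining terms sum to
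$$m\sum_{\xi\in\Xi}\sum_{a,o}f^\ell(a\mid\xi)\,\ell(a,o)\,M(\xi,a,o).$$
As $0\le f^\ell(a\mid\xi)\,\ell(a,o)\le B$, this is at most $mB\|M\|_1$ in absolute value. $\square$

### B.3 Efficiency of the Auditor

*Proof of Theorems 4.2 and 2.2.*

**Step 1: Estimation.** Each entry of $\widehat M$ is a mean of $n$ i.i.d. variables in $[-1,1]$. By Hoeffding's inequality and the choice of $n$, its error exceeds $\theta/K$ with probability at most $\delta/K$. Hence $\|\widehat M-M\|_1\le\theta$ with probability at least $1-\delta$. Assume this event.

**Step 2: Correctness.** If the output is $\perp$, then $\|M\|_1\le3\theta$. Theorem 4.1 gives $|G(\ell)|\le3mB\theta+\varepsilon/4=\varepsilon$ for every loss.

Otherwise the output $w$ takes values in $[-1,1]^k$, because $\sum_{\xi\in\Xi}Q_{\mathbf v}(\xi)\le1$. By (3),
$$\mathbb E\langle\mathbf y-\mathbf v,w(\mathbf v)\rangle=\langle M,\operatorname{sign}\widehat M\rangle\ge\|\widehat M\|_1-\|\widehat M-M\|_1>\theta.$$
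Thus Definition 2.1 holds with $\beta=2\theta=\varepsilon/(2mB)$.

**Step 3: Resources.** Formula (2) evaluates $Q_{\mathbf v}(\xi)$ in $O(L)$ operations for $\xi\in\Xi$. Listing $\Xi$, processing one sample, and evaluating $w$ each take $O(KL)$ time. The total time is $O(nKL)$.

Since $\log(2K/\delta)\le2K\log(1/\delta)$, we have $n=O(K^3\theta^{-2}\log(1/\delta))$. Since $\log(4/\varepsilon)\ge1$, we also have $T\le2e^\lambda(1+\log(2B))\log(4/\varepsilon)$. It follows that
$$3L+3\le6L\le C(B,\tau)\log(4/\varepsilon)\le D,$$
and therefore
$$K^3\le(2k)^{C(B,\tau)\log(4/\varepsilon)}\le(2k)^D\le r^2.$$
This gives the sample bounds of both theorems. The time is $\operatorname{poly}(n,k,D)$ because $K\le n$ and $L\le D$. Finally, our $\beta$ is at least $\varepsilon/(6mBr\sqrt{D+1})$, and an auditor remains valid when $\beta$ is decreased. $\square$

## C Guarantees for the Extensions in Section 5

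### C.1 Nonuniform Logging

Replace $\mathbf y$ by $\mathbf y/(m\pi_{\log}(a\mid z))$, where $a$ is the logged action. Identity (1) still holds, so $M$ and all witness correlations are unchanged. The variables averaged in $\widehat M$ now have absolute value at most $1/(m\gamma)$. Multiplying $n$ by $(m\gamma)^{-2}$ and rounding up restores Step 1 of Appendix B.3. The correctness argument is the same.

### C.2 Convergence of Boosting

The following is the standard potential argument, as in Lemma C.4 of Gao et al. [2026], applied to our witness.

**Corollary C.1.** *Let $U=\lfloor2\theta^{-2}\log|\mathcal O|\rfloor+1$, and start from the uniform predictor. Call Algorithm 1 repeatedly, each time with fresh samples and failure probability $\delta/U$. After each witness $w$, replace $p$ by*
$$p'(o\mid z,a)\propto p(o\mid z,a)\exp\big(\theta\,w_{a,o}(\mathbf v(z))\big).$$
*With probability at least $1-\delta$, the auditor returns $\perp$ after at most $U-1\le32m^2B^2\varepsilon^{-2}\log|\mathcal O|$ updates, and the final predictor satisfies $|G(\ell)|\le\varepsilon$ for every loss.*

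*Proof.* By a union bound, with probability at least $1-\delta$ none of the first $U$ calls fails. Assume this event. The potential
$$\Phi(p)=\mathbb E_z\,\frac1m\sum_a\mathrm{KL}\big(p^*(\cdot\mid z,a)\,\|\,p(\cdot\mid z,a)\big)$$
is nonnegative and initially at most $\log|\mathcal O|$. Hoeffding's lemma states that $\log\mathbb Ee^{\theta W}\le\theta\,\mathbb EW+\theta^2/2$ for $W\in[-1,1]$. Applying it to the normalizing constant of each update, and using (1), gives
$$\Phi(p')-\Phi(p)\le\frac{\theta^2}2-\theta\,\mathbb E\langle\mathbf y-\mathbf v,w(\mathbf v)\rangle\le-\frac{\theta^2}2.$$
After $U$ updates the potential would be negative. So one of the first $U$ calls returns $\perp$, and Theorem 4.2 gives the conclusion. $\square$
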